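\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dm}{d_{\mathcal{M}}}
\newcommand{\dg}{d_{\mathcal{G}}}
\newcommand{\dl}{d_{L}}

\begin{document}

\title{The Encounter Metric of a Biobotic Network: A~One-Step Convergence Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we give a short proof of the convergence theorem of Dirafzoon, Bozkurt and Lobaton, which compares shortest paths in the encounter graph of a swarm with distances in space-time. Earlier proofs cut a curve into arcs, replace every cut point by a sample, and add up the errors. Ours is an induction that takes one step toward the target and uses one sample. It gives the same constant under the same assumptions. The bound for landmarks then follows without a quotient space, and we identify the condition on encounter times that it needs. A second short argument shows that the assumptions, read literally, force a small domain on which the encounter metric is exact. The one-step proof does not depend on this degeneracy, and it applies to large domains under a weaker local condition.
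\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{warms} of cyborg insects, or \textit{biobots}, can record whom they meet and when, even if they cannot tell where they are. Walker \cite{Walker} and Dirafzoon and Lobaton \cite{DL} used records of this kind to infer the shape of an environment. Dirafzoon, Bozkurt and Lobaton \cite{DBL} analyzed the resulting \textit{encounter metric}. Their main result \cite[Theorem 1]{DBL} states that, under sampling and connectivity conditions, it agrees with the space-time distance up to an explicit factor $1+\lambda_3$. A companion result \cite[Theorem 2]{DBL} gives the same factor for geodesic distances between static landmarks.

The closest earlier work concerns Isomap \cite{Isomap}. The proof in \cite{DBL} parallels that of Bernstein \textit{et al.} \cite[Theorem 2]{BSLT}, which is revisited in \cite{TB}: a curve is divided into equal arcs and two special end arcs, and each division point is moved to a sample. The shortest version known to us is due to Arias-Castro and Le Gouic \cite[Proposition 1]{AL}. They choose a number of equal arcs by rounding, verify that the nearby samples form a path, sum its interior and end links, and bound the number of terms.

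Routing in geometric networks suggests a different approach. When every point of a convex region is near a node and the communication range is large enough, a greedy hop makes a guaranteed advance toward its destination \cite{XLPH}. Induction on distance is likewise a standard way to bound the stretch of a spanner; see, e.g., \cite[Theorem 5.3]{HM}. We borrow these two ideas. They remove the subdivision, the count of arcs, the end terms and the summation. What makes them apply here is that every edge of the encounter graph weighs \textit{exactly} the space-time distance between its ends. The same fact leads to the exactness statement, which we have not seen elsewhere. No result from the literature is used in our proofs.

Section \ref{sec:bg} recalls the space-time metric, and Section \ref{sec:pf} describes the model. Section \ref{sec:an} proves the main theorem, derives the landmark bounds, and examines the assumptions. Section \ref{sec:con} concludes.

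\section{Mathematical Background}\label{sec:bg}

A metric space $(X,d)$ is a \textit{length space} if, whenever $S>d(x,y)$, some $1$-Lipschitz curve $\Gamma:[0,S]\to X$ runs from $x$ to $y$. Shortest curves need not exist.

Let $\M$ be a connected domain with geodesic distance $\dm$; a disconnected environment can be treated one component at a time. Let $T$ be a time interval of positive length, and write the points of $\M_T=\M\times T$ as $x=(p_x,t_x)$. The distance $d=d_{\M_T}$ of \cite{DBL} is the infimum of the parameter lengths of curves whose space and time components both have unit speed. Either component may reverse direction, as is necessary to join simultaneous points. Equivalently,
\begin{equation}\label{eq:max}
d(x,y)=\max\{\dm(p_x,p_y),\,|t_x-t_y|\}.
\end{equation}
Indeed, no such curve is shorter than this maximum, and for any larger $S$ both components can be padded to length $S$ by moving back and forth. These curves also show that $\M_T$ is a length space.

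\section{Problem Formulation}\label{sec:pf}

\subsection{Motion and Sensing}

We use the idealization under which the analysis of \cite{DBL} is carried out: agents move in $\M$ with speed at most $1$, and the detection radius is neglected. An \textit{event} is a meeting of two agents, regarded as a point of $\M_T$. The family $\E$ of events may be finite or infinite. A \textit{landmark} is an agent that stays at one point $q_k$, and its \textit{community} $\C_k$ consists of the events in which it takes part.

\subsection{Objective}

Only the time of each event and the identities of its two agents are observed. From these, one wishes to estimate $d$ between events and $\dm$ between landmarks.

\section{Geometric Estimation and Analysis}\label{sec:an}

\subsection{Metric Estimation}

Two events $x,y$, possibly equal, are adjacent in the \textit{encounter graph} $\G$ when they share an agent. Their edge has weight $|t_x-t_y|$. Let $\dg(x,y)$ be the infimum of the weights of paths from $x$ to $y$. Define $\dl\le\dg$ in the same way after giving weight $0$ to the edges inside each community. Thus $\dl(x,y)$ has a single value, denoted $\dl(\C_k,\C_{k'})$, for all $x\in\C_k$ and $y\in\C_{k'}$. In \cite{DBL}, these two distances are written $d^{\G}_{\E}$ and $d^{\G}_{\E_L}$.

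A shared agent travels between $p_x$ and $p_y$ in time $|t_x-t_y|$. By (\ref{eq:max}), adjacent events therefore satisfy
\begin{equation}\label{eq:edge}
\dm(p_x,p_y)\le |t_x-t_y|=d(x,y).
\end{equation}

\subsection{Metric Analysis}

Fix positive numbers $\delta$, $\varepsilon$ and $\tau$, where $\delta$ is the $\delta_e$ of \cite{DBL}. The two assumptions of that paper are as follows.

\begin{assumption}[Sampling]\label{as:1}
(i) Each point of $\M_T$ is within distance $\delta$ of an event. (ii) Each edge $xy$ with $d(x,y)\le\varepsilon$ has weight at most $\tau$.
\end{assumption}

\begin{assumption}[Connectivity]\label{as:2}
Any two events with $d(x,y)\le\varepsilon$ are adjacent.
\end{assumption}

The idea is that a step toward the target costs at most $\tau$ and gains almost $\varepsilon-2\delta$ or more, so any factor above the ratio of these two numbers is preserved by induction.

\begin{lemma}[One step]\label{lem:step}
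Let $\E$ be a family of points in a length space $(X,d)$ such that each point of $X$ is within $\delta$ of a member of $\E$. Let $\rho:\E\times\E\to[0,\infty]$ obey the triangle inequality, and let $K>0$ satisfy $\tau<K(\varepsilon-2\delta)$. If
\begin{equation}\label{eq:local}
\rho(x,y)\le\min\{\tau,\,K d(x,y)\}\quad\text{when } d(x,y)\le\varepsilon,
\end{equation}
then $\rho(x,y)\le K d(x,y)$ for all $x,y\in\E$.
\end{lemma}

\begin{IEEEproof}
Put $h=\tau/K<\varepsilon-2\delta$ and use induction on $\lfloor d(x,y)/h\rfloor$. By (\ref{eq:local}) we may assume $d(x,y)>\varepsilon$. Join $x$ to $y$ by a $1$-Lipschitz curve $\Gamma$ on $[0,S]$, where $S=d(x,y)+\varepsilon-2\delta-h$, and take $z\in\E$ within $\delta$ of $\Gamma(\varepsilon-\delta)$. Then $d(x,z)\le\varepsilon$ and
\begin{equation}\label{eq:gain}
d(z,y)\le\delta+S-(\varepsilon-\delta)=d(x,y)-h.
\end{equation}
Applying (\ref{eq:local}) to $x,z$ and the induction hypothesis to $z,y$ gives $\rho(x,y)\le\tau+K(d(x,y)-h)=Kd(x,y)$.
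\end{IEEEproof}

From now on $K$ is the constant of \cite{DBL}:
\begin{equation}\label{eq:K}
K=1+\lambda_3,\qquad
\lambda_3=\frac{\tau}{\varepsilon}-1+\frac{4\delta\tau}{\varepsilon^2}.
\end{equation}
Any two-sided bound $d\le\dg\le Kd$ presupposes $K\ge1$, and we take this as understood. We check after the proof that nothing is lost by doing so.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:1} and \ref{as:2} hold and $4\delta<\varepsilon$. Then all events $x,y$ satisfy
\begin{equation}\label{eq:main}
d(x,y)\le\dg(x,y)\le(1+\lambda_3)\,d(x,y).
\end{equation}
\end{theorem}

\begin{IEEEproof}
The lower bound follows from (\ref{eq:edge}) and the triangle inequality. If $d(x,y)\le\varepsilon$, the assumptions and (\ref{eq:edge}) provide an edge of weight $d(x,y)\le\tau$, so $\rho=\dg$ satisfies (\ref{eq:local}). Since
\[
K(\varepsilon-2\delta)-\tau=2\delta\tau(\varepsilon-4\delta)/\varepsilon^2>0,
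\]
Lemma \ref{lem:step} gives the upper bound.
\end{IEEEproof}

This completes the proof of \cite[Theorem 1]{DBL}. The convention $K\ge1$ is automatic if $\tau\ge\varepsilon$. It is also automatic if some events $x,y$ are more than $\varepsilon$ apart: the construction of $z$ in (\ref{eq:gain}) does not use it, and gives $h\le d(x,z)\le\tau=Kh$. If there is no such pair, then $\G$ is complete and $\dg=d$. In that case (\ref{eq:main}) is trivial for pairs at distance $0$, and for any other pair it is the assertion $K\ge1$ itself.

\subsection{Landmarks}

In \cite{DBL}, the community $\C_k$ is represented by the whole line $\{q_k\}\times T$, so that a landmark is treated as having an event at every time. A quotient of $\M_T$ along these lines is then studied. We avoid the quotient by using the fact that $d=\dm$ for simultaneous events. To cover arbitrary nonempty communities as well, put
\[
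g_{kk'}=\inf\{|t_x-t_y| : x\in\C_k,\ y\in\C_{k'}\}.
\]
When the communities are whole lines, $g_{kk'}=0$.

\begin{theorem}\label{thm:land}
Under the hypotheses of Theorem \ref{thm:main}, the distance $D=\dm(q_k,q_{k'})$ satisfies
\[
D\le\dl(\C_k,\C_{k'})\le(1+\lambda_3)\max\{D,\,g_{kk'}\}.
\]
In particular, the bound $D\le\dl(\C_k,\C_{k'})\le(1+\lambda_3)D$ of \cite[Theorem 2]{DBL} holds when the communities are whole lines, and more generally when $g_{kk'}\le D$.
\end{theorem}

\begin{IEEEproof}
An edge inside a community joins events at the same place, and every other edge obeys (\ref{eq:edge}). Hence $\dm(p_x,p_y)\le\dl(x,y)$ for all events. For $x\in\C_k$ and $y\in\C_{k'}$, (\ref{eq:main}) and (\ref{eq:max}) give
\[
\dl(x,y)\le\dg(x,y)\le K\max\{D,|t_x-t_y|\}.
\]
Take the infimum over $x$ and $y$.
\end{IEEEproof}

If the communities are not whole lines, the term $g_{kk'}$ cannot be dropped. Take a disc of diameter $1$, $T=[0,1]$, $\delta=1$ and $\varepsilon=\tau=5$. Place two landmarks at distance $D=1/10$, and let one moving agent meet the first only at time $0$ and, after a detour, the second only at time $1$. Both assumptions hold, but $\dl=1>9/50=KD$.

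To pass to arbitrary events, the proof of \cite[Corollary 1]{DBL} uses its landmark density condition to place a landmark within $\delta_l/2$ of each event. Distance $\delta_l$ is enough.

\begin{assumption}[Landmark Density]\label{as:3}
The communities are whole lines, and for each event $x$ some landmark satisfies $\dm(p_x,q_k)\le\delta_l$.
\end{assumption}

\begin{cor}\label{cor:all}
Under Assumptions \ref{as:1}--\ref{as:3} with $4\delta<\varepsilon$, all events $x,y$ satisfy
\[
\dm(p_x,p_y)\le\dl(x,y)\le K\,(\dm(p_x,p_y)+2\delta_l).
\]
\end{cor}

\begin{IEEEproof}
The lower bound was shown above. Choose $q_k$ within $\delta_l$ of $p_x$, and travel from $x$ to $y$ through $(q_k,t_x)$ and $(q_k,t_y)$. By (\ref{eq:main}), the three legs cost at most $K\delta_l$, $0$ and $K(\delta_l+\dm(p_x,p_y))$.
\end{IEEEproof}

\subsection{Exactness and Scope of the Assumptions}

Assumption \ref{as:2} requires nearby events to share an agent even when they are almost simultaneous. Exploiting this gives a second, independent proof of Theorem \ref{thm:main}, in which no curve is approximated and no error arises.

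\begin{prop}\label{prop:exact}
Suppose that Assumptions \ref{as:1}(i) and \ref{as:2} hold and $3\delta<\varepsilon$. Then $\M$ lies within distance $2\delta$ of the location of any event, and all events $x,y$ satisfy
\[
\dg(x,y)=|t_x-t_y|=d(x,y).
\]
\end{prop}

\begin{IEEEproof}
If the first claim fails for an event $x$, connectedness gives $q\in\M$ with $2\delta<\dm(p_x,q)\le\varepsilon-\delta$. An event $z$ within $\delta$ of $(q,t_x)$ is then adjacent to $x$. By (\ref{eq:edge}), $\dm(p_x,p_z)\le|t_x-t_z|\le\delta$. Thus $\dm(p_x,q)\le2\delta$, a contradiction.

It follows that any two events at most $\varepsilon$ apart in time are adjacent. Suppose $t_x\le t_y$. If $t_y>t_x+\varepsilon$, an event within $\delta$ of $(p_x,t_x+2\delta)$ has its time in $[t_x+\delta,t_x+3\delta]$, so it is adjacent to $x$ and precedes $y$. Repeating this, we reach $y$ by a path that never goes back in time. Its weights add up to $t_y-t_x$. Hence $\dg(x,y)\le t_y-t_x\le d(x,y)$, and $d\le\dg$ by (\ref{eq:edge}).
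\end{IEEEproof}

Read literally, then, the assumptions of \cite{DBL} cannot hold as $\delta\to0$ on a fixed domain, and they do not allow whole-line communities at two different places. This is why we took Lemma \ref{lem:step} as the main route. Theorems \ref{thm:main} and \ref{thm:land} and Corollary \ref{cor:all} hold, with the same proofs, when Assumptions \ref{as:1}(ii) and \ref{as:2} are replaced by their consequence (\ref{eq:local}) for $\rho=\dg$. That condition asks for a short \textit{path} between nearby events, and not for an edge.

Condition (\ref{eq:local}) places no bound on the size of the domain. For example, take a corridor $\M=[0,N]$ and $T=[0,N]$, with $N\ge3$ an integer. For $0\le i<N$, let an agent shuttle on $[i,i+1]$, visiting $i$ at the integer times of the same parity as $i$. The events are the integer points $(i,j)$ with $0<i<N$ and $i+j$ even, so $\delta=1$ is admissible. Diagonal steps of weight $1$ give $\dg=d$. Thus (\ref{eq:local}) holds with $\tau=\varepsilon>4$ for every $N$.

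One might instead enforce Assumption \ref{as:2} by inserting edges, as Isomap does. If the edges between events within $\varepsilon$ have weights between $d$ and $(\tau/\varepsilon)d$, then the lower bound and (\ref{eq:local}) still hold, and so does (\ref{eq:main}). Finally, suppose that only $\dg\le\tau$ is known for such pairs. Adding $\tau$ to the right side of the inductive claim in Lemma \ref{lem:step} gives $d\le\dg\le Kd+\tau$ by the same lines. On a bounded $\M_T$, this yields uniform convergence as $\varepsilon\to0$, $\delta/\varepsilon\to0$ and $\tau/\varepsilon\to1$.

\section{Conclusion and Future Work}\label{sec:con}

The convergence theorem for the encounter metric follows from the edge identity (\ref{eq:edge}) and one greedy step. The landmark bounds follow by applying it to simultaneous events. We have not addressed the persistence bounds stated without proof in \cite[Theorem 3]{DBL}. A natural next problem is to determine how many randomly walking agents, with a positive detection radius, are needed to obtain $\dg\le\tau$ for nearby events with $\tau/\varepsilon$ close to $1$.

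\end{document}
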